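# Learning Context Free Grammars from Quotients of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Clark's theorem that, for each $f$, the context free languages whose non-terminals are definable by at most $f$ contexts are identifiable in the limit from positive data and membership queries, in polynomial update time. Our learner has no observation table and does not consult its earlier hypotheses. It builds one grammar for each prefix of the data and returns the first that generates all of the data. Correctness then follows from a single least index argument. Clark's own algorithm is known to fail on some languages of the class. In a separate argument we show that it learns the whole class, with its code unchanged, once an unused letter is added to its input alphabet.

## 1 Introduction

Distributional learning infers a grammar from the way strings and contexts combine in a language. The early result of Clark and Eyraud [1] used congruence classes as non-terminals. Clark [2] replaced these by sets of strings defined by a few contexts. His main theorem says that a particular algorithm identifies, from positive data and membership queries, the class $\mathcal{L}_{\mathrm{FCP}}(f)$ of languages for which $f$ contexts per non-terminal suffice. The proof compares finite concept lattices as the sets of strings and contexts grow.

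The statement needs some care. Leiß [3] showed that the published algorithm can converge to an incorrect grammar, and proved a modified version correct. Every proof of the theorem must therefore make some change to the learner. The simplest proofs that we know descend from Yoshinaka [4], who takes sets of contexts, in place of concepts, as the non-terminals. Developments of this method appear in [5–8], and a recent version for graphs in [9].

These learners maintain a set of substrings, which removes productions, and a set of contexts, which supplies non-terminals. The contexts determine the hypothesis, and the errors of the hypothesis determine when the contexts are enlarged. The proof has to follow this feedback through the run. It shows that the enlargements stop, that the productions then settle, and that the grammar on which they settle is neither too small nor too large.

The aim of this paper is to remove both the feedback and the set of substrings. We test productions on quotients of the sample itself, and we choose among the resulting grammars by Gold's rule of taking the first consistent one [10]. The final grammar can then be named in advance, and the proof never has to relate one hypothesis to the next. The class, the learning model and the polynomial update time are those of [2].

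The choice of non-terminals is Yoshinaka's, and Lemmas 1–3 adapt standard arguments from [2, 4]; we prove them in full. Together with Section 6.1 they make up the entire proof. Section 6.2, on which that proof does not depend, recovers the theorem for Clark's own algorithm.

## 2 Distributions

### 2.1 Notation

We fix a finite alphabet $\Sigma$ and an integer $f\ge 1$. The empty string is $\lambda$, and $L\subseteq\Sigma^*$ is a non-empty target language. A *context* is a pair of strings $(l,r)$.

Context free grammars (CFGs) are in Chomsky normal form in the sense of [2]: the productions are $N\to PQ$ and $N\to a$ with $a\in\Sigma\cup\{\lambda\}$. We write $L(G,N)$ for the set of terminal strings derived from $N$, and $L(G)$ when $N$ is the start symbol. The only outside result we use is that $w\in L(G)$ is decidable in time polynomial in the sizes of $w$ and $G$ [11].

### 2.2 Quotients

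The *quotient* of a set of strings $D$ by a set of contexts $A$ is
$$D/A=\{u\in\Sigma^* \mid lur\in D \text{ for all } (l,r)\in A\}.$$
When $A$ is finite, the statement $u\in D/A$ requires only finitely many strings to lie in $D$. So if $D_1\subseteq D_2\subseteq\cdots$ has union $L$, then
$$D_1/A\subseteq D_2/A\subseteq\cdots \quad\text{has union } L/A. \tag{1}$$

## 3 Grammar

Our grammars are built from two samples. The first supplies the non-terminals and the second tests the productions.

**Definition 1.** Let $E,D\subseteq L$, with $E$ finite and non-empty. The non-terminals of $G(E,D)$ are the sets of contexts $A$ with $1\le |A|\le f$ and $E/A\neq\emptyset$. The start symbol is $\{(\lambda,\lambda)\}$, and the productions are
$$
\begin{aligned}
A&\to a &&\text{if } a\in\Sigma\cup\{\lambda\}\text{ and } a\in L/A,\\
A&\to BC &&\text{if } (D/B)(D/C)\subseteq L/A .
\end{aligned}
$$

There are finitely many non-terminals, since each of their contexts is obtained by deleting a substring from a string of $E$. We allow $D$ to be infinite, and in particular to be $L$.

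**Lemma 1.** *$G(E,L)$ generates a subset of $L$.*

*Proof.* The productions satisfy $a\in L/A$ and $(L/B)(L/C)\subseteq L/A$ respectively. By induction on derivations, every terminal string derived from $A$ lies in $L/A$. For the start symbol this set is $L$. ∎

*Example 1.* Let $L=\{a^nb^n\mid n\ge0\}$ and $E=\{aabb\}$. The non-terminals include
$$S=\{(\lambda,\lambda)\},\quad A=\{(\lambda,abb)\},\quad B=\{(aab,\lambda)\},\quad T=\{(a,\lambda)\}.$$
The corresponding quotients of $L$ are $L$, $\{a\}$, $\{b\}$ and $Lb$. For every $D$, the grammar therefore contains $S\to AT$, $T\to SB$, $S\to\lambda$, $A\to a$ and $B\to b$, which generate $L$. The production $S\to SS$ is excluded as soon as $ab\in D$, by a query on $abab$.

## 4 Inference

In this section $D_1\subseteq D_2\subseteq\cdots$ is any chain of finite non-empty sets with union $L$. We first let the second argument of $G(E,D)$ grow.

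**Lemma 2.** *For each $E$, we have $G(E,D_n)=G(E,L)$ for all sufficiently large $n$.*

*Proof.* Only the branching productions depend on $n$, and there are finitely many candidates $A\to BC$. By (1), the sets $(D_n/B)(D_n/C)$ increase with union $(L/B)(L/C)$. If the union is contained in $L/A$, so are all of these sets. Otherwise only finitely many of them are. ∎

Next we let the first argument grow. Here we need the assumption on $L$.

**Definition 2** ([2])**.** The class $\mathcal{L}_{\mathrm{FCP}}(f)$ consists of the languages $L$ generated by a CFG $G_*$ in which every non-terminal $N$ has a set $A_N$ of at most $f$ contexts with $L(G_*,N)=L/A_N$.

We may assume that every non-terminal occurs in a derivation of a string of $L$, since deleting the others leaves the remaining sets $L(G_*,N)$ unchanged. For the start symbol $S$ we may take $A_S=\{(\lambda,\lambda)\}$. We may also take every $A_N$ to be non-empty: if $A_N=\emptyset$ then $L(G_*,N)=\Sigma^*$, and any single context $(l,r)$ with $S\stackrel{*}{\Rightarrow}lNr$ defines the same set.

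**Lemma 3.** *If $L\in\mathcal{L}_{\mathrm{FCP}}(f)$, then for some $m$ the grammar $G(D_m,L)$ generates every string of $L$.*

*Proof.* Each $L/A_N$ is non-empty, so by (1) there is an $m$ for which every $A_N$ is a non-terminal of $G(D_m,L)$. A production $N\to a$ of $G_*$ gives $a\in L/A_N$, and a production $N\to PQ$ gives $(L/A_P)(L/A_Q)\subseteq L/A_N$. Replacing each $N$ by $A_N$ therefore turns every derivation in $G_*$ into one in $G(D_m,L)$. ∎

## 5 Learning Model

We use the model of [2]. A *presentation* of $L$ is an infinite sequence $w_1,w_2,\dots$ whose set of terms is $L$. At step $n$ the learner has read $w_1,\dots,w_n$. It may ask whether strings of its choice belong to $L$, and it then outputs a grammar.

The learner *identifies a class in the limit* if, on every presentation of every $L$ in the class, its outputs are eventually one fixed grammar that generates $L$. It has *polynomial update time* if the work at step $n$, queries included, is polynomial in $n$ and the length of the longest example so far.

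From now on $D_n=\{w_1,\dots,w_n\}$.

## 6 Algorithm

The learner tests productions on all of the data, but takes its non-terminals from the shortest prefix of the data that suffices.

> **Algorithm 1** (step $n$)
>
> **for** $m=1,\dots,n$: **if** $G(D_m,D_n)$ generates every string of $D_n$, **return** it.
>
> If no $m$ succeeds, **return** a grammar that just lists the strings of $D_n$.

### 6.1 Proof

**Theorem 1.** *Algorithm 1 has polynomial update time and identifies $\mathcal{L}_{\mathrm{FCP}}(f)$ in the limit from positive data and membership queries.*

*Proof.* Put $H_j=G(D_j,L)$. By Lemma 3 there is a least $m$ such that $H_m$ generates every string of $L$, and by Lemma 1, $L(H_m)=L$. For each $j<m$ choose a string of $L$ that $H_j$ does not generate. For all sufficiently large $n\ge m$, the set $D_n$ contains these strings, and $G(D_j,D_n)=H_j$ for all $j\le m$ by Lemma 2. At every such step the algorithm rejects $H_1,\dots,H_{m-1}$ and returns $H_m$.

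For the running time, suppose that the examples so far are shorter than $\ell$. They give at most $n\ell^2$ contexts, and so at most $(n\ell^2)^f$ candidate non-terminals $A$. As $A$ is non-empty, the quotients $D_j/A$ with $j\le n$ have at most $n$ elements and are found by string matching. Each candidate production is then decided by at most $fn^2$ queries of length at most $3\ell$. Finally, we parse at most $n$ strings with each of at most $n$ grammars of polynomial size. ∎

### 6.2 The lattice algorithm

We now turn to Algorithm 2 of [2]. Let $\mathit{Sub}(D)$ be the set of substrings of strings in $D$, and let $\mathit{Con}(D)$ be the set of contexts $(l,r)$ with $lur\in D$ for some $u$. Given a set of strings $K\supseteq\Sigma\cup\{\lambda\}$ and a finite set of contexts $F\ni(\lambda,\lambda)$, write
$$A^K=K\cap (L/A),\qquad X^F=\{(l,r)\in F\mid lXr\subseteq L\}.$$
Clark's grammar $M(K,F)$ has as non-terminals the sets $A^K$ with $A\subseteq F$ and $|A|\le f$. Its start symbol is $K\cap L$. It has the production $X\to a$ when $a\in X\cap(\Sigma\cup\{\lambda\})$, and the production $X\to YZ$ when
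$$\big((YZ)^F\big)^K\subseteq X. \tag{2}$$
As in Clark's comparison of hypotheses, a non-terminal $X$ is identified by the set $X^F$, which we call its *name*. Note that $X=(X^F)^K$.

The algorithm starts with $F=\{(\lambda,\lambda)\}$ and the hypothesis $M(\Sigma\cup\{\lambda\},F)$. At step $n$, if its hypothesis fails to generate a string of $D_n$, it *resets* $F$ to $\mathit{Con}(D_n)$. In either case it outputs $M(K_n,F)$, where $K_n=\Sigma\cup \mathit{Sub}(D_n)$. These grammars are computable in polynomial time, since $F$ and $K_n$ have polynomial size.

The pseudocode in [2] leaves the accumulation of examples and substrings to the accompanying text. It also retains an older set of strings for as long as that set gives the same grammar, which does not affect the outputs.

The failure discovered by Leiß [3] can be seen in a very small case.

*Example 2.* Let $\Sigma=\{a,b\}$ and $L=a^*b^*$. The grammar $S\to PQ$, $P\to PP\mid a\mid\lambda$, $Q\to QQ\mid b\mid\lambda$, with the respective contexts $(\lambda,\lambda)$, $(\lambda,a)$ and $(b,\lambda)$, shows that $L\in\mathcal{L}_{\mathrm{FCP}}(1)$. Every set $K$ that the algorithm uses is contained in $L$. So while $F=\{(\lambda,\lambda)\}$, the only non-terminal is $K$, condition (2) holds trivially, and the hypothesis generates $\Sigma^*$. No reset ever occurs, and the error is permanent.

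The trouble is that $K$ contains no string that the contexts reject. A new letter supplies such a string. Adding one to the alphabet keeps $L$ in $\mathcal{L}_{\mathrm{FCP}}(f)$, because the sets $A_N$ are non-empty, and queries containing it are simply answered negatively. The next theorem therefore yields a learner for the whole class.

**Theorem 2.** *Clark's algorithm identifies in the limit every $L\in\mathcal{L}_{\mathrm{FCP}}(f)$ for which some letter $\#\in\Sigma$ occurs in no string of $L$.*

*Proof.* *There are finitely many resets.* By (1), a sufficiently late reset puts every $A_N$ inside $F$. Then, for every $K$, the map $N\mapsto (A_N)^K$ sends the start symbol and productions of $G_*$ to those of $M(K,F)$. This is immediate except for a production $N\to PQ$. There the images $Y,Z$ of $P,Q$ satisfy $YZ\subseteq L/A_N$, so $A_N\subseteq(YZ)^F$, which gives (2) with $X=(A_N)^K$. Thus the hypotheses generate all of $L$ from then on, and no further reset occurs. Let $F$ now denote its final value.

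*The hypotheses converge.* Put $\rho(u)=\{u\}^F$. Written with names, $M(K,F)$ depends on $K$ only through
$$T(K)=\{(\rho(u),\rho(v),\rho(uv))\mid u,v\in K\}.$$
To see this, let $u,v$ range over $K$ and take intersections within $F$:

- For $A\subseteq F$, the set $(A^K)^F$ is the intersection of the $\rho(u)$ that contain $A$.
- For non-terminals $Y,Z$, the set $R=(YZ)^F$ is the intersection of the $\rho(uv)$ with $\rho(u)\supseteq Y^F$ and $\rho(v)\supseteq Z^F$.
- Condition (2) is equivalent to $X^F\subseteq(R^K)^F$.

Now let $K=\Sigma\cup \mathit{Sub}(L)$. The sets $T(K_n)$ increase with union $T(K)$, which is finite. So the hypotheses converge to $M(K,F)$. This grammar generates every string of $L$, since otherwise there would be another reset.

*The limit generates nothing else.* We show by induction that if $X$ derives a terminal string $w$, then $w\in X$ or $X=K$. This holds for $X\to a$. Suppose the derivation starts with $X\to YZ$, where $Y$ derives $u$, $Z$ derives $v$ and $w=uv$. If $(YZ)^F=\emptyset$, then (2) gives $X=K$. Otherwise $YZ\subseteq \mathit{Sub}(L)\subseteq K$, and (2) gives $YZ\subseteq X$. In this case $Y$ and $Z$ are non-empty by the inductive hypothesis, and no string of $YZ$ contains $\#$, so neither $Y$ nor $Z$ is $K$. Hence $u\in Y$, $v\in Z$ and $w\in X$.

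The start symbol is $K\cap L=L$, which differs from $K$ because $\#\notin L$. It therefore derives only strings of $L$. ∎

## 7 Discussion

The proofs in the style of [4] are already short, and we keep their facts about individual grammars. What we remove is the analysis of the run. In those proofs, as in Section 6.2, the final set of contexts depends on when the intermediate hypotheses happened to fail. One must first show that a final set exists, and then reason about whichever set it is. In Theorem 1 the final grammar $H_m$ is defined without reference to the learner and is correct by its definition and Lemma 1. Convergence is then a statement about one step at a time. The price is that a step may build $n$ grammars instead of one.

Polynomial update time can always be obtained artificially by postponing work [12], as Clark points out. Algorithm 1 does not do this. Each hypothesis generates all of the data, and convergence needs only the arrival of certain examples:

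- The index $m$ is no later than the step at which every $D_m/A_N$ is non-empty. This takes at most $f$ particular examples for each non-terminal of $G_*$.
- If $H_m$ has $v$ non-terminals, at most $2fv^3$ further examples exclude all of the branching productions absent from $H_m$.
- If $m>1$, one more example rejects $H_{m-1}$.

The same examples serve for every $j<m$, because $G(D_j,D)$ is the restriction of $G(D_{j+1},D)$ to a subset of its non-terminals. The output is $H_m$ at every step $n\ge m$ at which these examples are present. The number $v$ depends on $D_m$, so this is not a bound in terms of $G_*$ alone; no such bound is claimed in [2] either.

## 8 Conclusion

The learnability of $\mathcal{L}_{\mathrm{FCP}}(f)$ rests on three facts about one grammar. The grammar $G(E,L)$ never overgenerates, it generates all of $L$ once $E$ is large enough, and a finite sample can stand in for its second argument. Returning the first consistent grammar turns these facts into a learner with polynomial update time. Clark's lattice algorithm learns the same class when its alphabet has a spare letter.
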